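# Exact second-order chain rules for convex variational integrals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compute second-order subdifferentials associated with the functional $\varphi(x)=\int_\Omega f(\omega,\nabla x)\,d\omega$ on $H^1_0(\Omega;\mathbb R^m)$. The integrand is uniformly strongly convex and has quadratic growth, but it need not be differentiable. The normal second-order subdifferential of $\varphi$ and the mixed one of its conjugate consist exactly of limits of linear elliptic systems whose coefficients are classical Hessians of a Moreau-type regularization of $f$. No qualification condition is needed. For integrands with Lipschitz gradient the formulas become pointbased. As an application, metric regularity and strong metric regularity of $g+\partial\varphi$ coincide whenever $g$ is strictly differentiable with compact derivative.

**Keywords:** variational analysis, second-order subdifferentials, chain rules, Sobolev spaces, homogenization, Lipschitzian stability.

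## 1. Introduction

The second-order subdifferential of a function is the coderivative of its subgradient mapping. In infinite dimensions Mordukhovich (2002) distinguished a normal and a mixed version, according to whether directions converge weakly or in norm, and proved sum and chain rules for both. For a composition $\psi\circ h$ with a nonsmooth outer function, his chain rules require either that $\nabla h$ be surjective, or that $h^{-1}$ be partially sequentially normally compact and qualification conditions hold. In the second case the conclusion is an upper estimate. Exact rules without surjectivity were later found in finite dimensions for outer functions of special structure; see Mordukhovich and Rockafellar (2012).

These results leave out a basic composite function of infinite-dimensional optimization, the variational integral
$$\varphi(x):=\int_\Omega f(\omega,\nabla x(\omega))\,d\omega,\qquad x\in X:=H_0^1(\Omega;\mathbb R^m).\tag{1.1}$$
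Here $\Omega\subset\mathbb R^d$ is bounded and open. For $d\ge2$ the range of the inner mapping $x\mapsto\nabla x$ has infinite codimension, so both hypotheses on $h$ fail.

Put $E:=\mathbb R^{m\times d}$. Our **standing assumption** is that $f$ is measurable in $\omega$ and that, for some constant $\Lambda$,
$$f(\omega,\cdot)-\tfrac12|\cdot|^2\ \text{is convex},\qquad |f(\omega,\xi)|\le\Lambda(1+|\xi|^2)\quad\text{on }\Omega\times E.\tag{1.2}$$
This includes the energy $\frac12|\xi|^2+\gamma|\xi|$ of Bingham flow in a pipe and, after scaling, maxima of finitely many strongly convex quadratics. It excludes pointwise constraints on $x$ or $\nabla x$. The mapping $S:=\nabla\varphi^*$ is the solution operator of the variational inequality $p\in\partial\varphi(x)$, and $\partial_M^2\varphi^*$ is its mixed coderivative.

The closest earlier results concern nonsmooth terms without derivatives. Mehlitz and Wachsmuth (2018) found a convexification effect for limiting normals in Lebesgue spaces. Christof, Clason, Meyer and Walther (2018) computed limits of Gâteaux derivatives for a nonsmooth semilinear equation. For the obstacle problem, Harder and Wachsmuth (2018) used homogenization to construct limiting normals, and Rauls and Wachsmuth (2020) described limits of Gâteaux derivatives by capacitary measures. We know of no earlier exact formula for the general class (1.1), where the nonsmoothness lies in the principal part.

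Our main result, Theorem 4.1, gives such formulas for $\partial_N^2\varphi$ and $\partial^2_M\varphi^*$ under (1.2) alone. The second one reads
$$\partial_M^2\varphi^*(\bar p)(z)=\{Lz\mid L\in\mathcal H(\bar p)\}.\tag{1.3}$$
The set $\mathcal H(\bar p)$ consists of weak limits of the inverses of the linear operators $-\operatorname{div}(\nabla^2f_\rho(\xi)\nabla\,\cdot\,)$, where $f_\rho$ is a Moreau envelope of $f$ in a suitable metric. Thus the generalized Hessian is a union of symmetric linear operators. In finite dimensions this fails already for functions of one variable.

For integrands with Lipschitz gradient, Theorem 4.3 expresses all three objects $\partial_M^2\varphi$, $\partial_N^2\varphi$ and $\partial_M^2\varphi^*$ through the limiting Hessians of $f$ at the reference state. They correspond, respectively, to averaging these Hessians, taking a linear hull, and homogenizing them.

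Theorem 5.1 applies (1.3) to the inclusion $q\in g(x)+\partial\varphi(x)$, where $g$ is strictly differentiable with compact derivative. It shows that the Aubin property of the solution mapping implies local uniqueness. In finite dimensions this implication holds for variational inequalities over polyhedra (Dontchev and Rockafellar, 1996) and over $C^2$-cone reducible sets (Ma and Sun, 2025). It fails in general, and Ouyang and Milzarek (2026) identify the obstruction for definable prox-regular functions. Here no structure of $f$ beyond (1.2) is needed.

The proofs use the classical lamination formula (see Tartar, 2009) and the cell construction behind the Lusin-type theorem for gradients of Alberti (1991). The main difficulty is that the curvature of $f$ may be infinite, so that sets of small measure cannot be neglected. We control those sets by placing in them only states of bounded curvature.

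Section 2 collects definitions and preliminary facts, and Section 3 contains the constructions. The chain rules are proved in Section 4 and the stability theorem in Section 5.

We write $L^2:=L^2(\Omega;E)$, $\|x\|:=\|\nabla x\|_{L^2}$ and $\langle-\operatorname{div}\sigma,x\rangle:=\int\sigma\cdot\nabla x$. The subspace of gradients in $L^2$ is $\nabla X$, and the argument $\omega$ is usually omitted. The closed unit ball of a space $F$ is $\mathbb B_F$. Constants $C$ depend only on the fixed data. For a mapping $T$ we put
$$\Delta_\tau T(p;z):=\frac{T(p+\tau z)-T(p)}{\tau}.$$
Diagonal arguments use the metrizability of the weak topology on bounded sets. Pointwise choices are made Lebesgue measurable by Aumann's selection theorem.

## 2. Basic definitions and preliminary results

Let $Y$ be a separable Hilbert space. The Fréchet normal cone and the Fréchet subdifferential are denoted by $\widehat N$ and $\widehat\partial$. In this setting the constructions of Mordukhovich (2002) take the following form.

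**DEFINITION 2.1** *Let $\psi$ be a proper l.s.c. convex function on $Y$, and let $\bar w\in\partial\psi(\bar y)$. We write $z\in\partial_N^2\psi(\bar y,\bar w)(u)$ if there are $(y_k,w_k)\to(\bar y,\bar w)$, $u_k\rightharpoonup u$ and $z_k\rightharpoonup z$ with*
$$(z_k,-u_k)\in\widehat N((y_k,w_k);\operatorname{gph}\partial\psi).$$
*We write $z\in\partial_M^2\psi(\bar y,\bar w)(u)$ if these sequences can be chosen with $u_k\to u$ in norm.*

If $\nabla\psi$ is Lipschitz, we omit $\bar w$, and the displayed condition means that $z_k\in\widehat\partial\langle u_k,\nabla\psi\rangle(y_k)$. By (1.2), the mapping $S=(\partial\varphi)^{-1}$ is 1-Lipschitz. For $\bar p\in\partial\varphi(\bar x)$ one has
$$z\in\partial_N^2\varphi(\bar x,\bar p)(u)\iff-u\in\partial_N^2\varphi^*(\bar p)(-z).\tag{2.1}$$

Standard variational arguments relate these objects to difference quotients.

**PROPOSITION 2.2** *Let $\psi:Y\to\mathbb R$ have a Lipschitz gradient $T$, and let $\varepsilon>0$.*

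(i) *Let functions $\psi_\rho$ have equi-Lipschitz gradients $T_\rho$ that converge to $T$ uniformly on bounded sets as $\rho\downarrow0$. If $v\in\widehat\partial\langle z,T\rangle(p)$, then for all sufficiently small $\rho,t>0$ there is $p'$ with*
$$\|p'-p\|\le\varepsilon,\qquad\|\Delta_tT_\rho(p';z)-v\|\le\varepsilon.$$

(ii) *Let $L:Y\to Y^*$ be bounded, linear and symmetric, and let $F\subset Y$ be a finite-dimensional subspace. Suppose that*
$$|\langle h,\Delta_\tau T(p;w)-Lw\rangle|\le\varepsilon\quad\text{for all }h,w\in\mathbb B_F.$$
*Then for each $z\in\mathbb B_F$ there are $p'$ and $v\in\widehat\partial\langle z,T\rangle(p')$ such that $\|p'-p\|\le2\tau$ and $|\langle h,v-Lz\rangle|\le5\varepsilon$ for all $h\in\mathbb B_F$.*

*Proof.* (i) The function $G(p'):=t^{-1}[\psi_\rho(p'+tz)-\psi_\rho(p')]$ has gradient $\Delta_tT_\rho(p';z)$. It converges to $\langle z,T\rangle$ uniformly on bounded sets as $\rho,t\downarrow0$. Choose $r\in(0,\varepsilon)$ such that
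$$\langle z,T(p')-T(p)\rangle-\langle p'-p,v\rangle\ge-\varepsilon r/8\quad\text{if }\|p'-p\|\le r.$$
For small $\rho,t$, the point $p$ minimizes $G-\langle\cdot,v\rangle$ on this ball up to $\varepsilon r/4$. Ekeland's principle gives $p'$ with $\|p'-p\|\le r/2$ and $\|\nabla G(p')-v\|\le\varepsilon/2$.

(ii) The function $w\mapsto\langle z,\Delta_\tau T(p;w)\rangle-\langle w,Lz\rangle+2\varepsilon\|w\|^2$ vanishes at $0$ and is at least $\varepsilon$ on the unit sphere of $F$. Hence it has a local minimum relative to $F$ at some $w$ with $\|w\|<1$. The sum rule for the limiting subdifferential gives $v'\in\partial\langle z,T\rangle(p+\tau w)$ with $|\langle h,v'-Lz\rangle|\le4\varepsilon$ on $\mathbb B_F$. It remains to approximate $v'$ weakly by Fréchet subgradients at nearby points. ■

We turn to the integrand. Put $b:=\nabla f^*$, with conjugation in the second variable. Then $b$ is 1-Lipschitz, and $\nabla b$ is symmetric with $0\le\nabla b\le I$ wherever it exists. Assumption (1.2) gives $f\ge-C$ and
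$$|j|\le C(1+|\xi|),\qquad|\xi|\le C+|j|\quad\text{whenever }j\in\partial f(\xi).\tag{2.2}$$
The next proposition supplies states of bounded curvature.

**PROPOSITION 2.3** *There are constants $M,M_1\ge1$ with the following properties.*

(i) *There is a bounded measurable $j_0:\Omega\to E$ such that $B_0:=\nabla b(j_0)$ exists and $B_0\ge I/M$ a.e.*

(ii) *For all $\omega$ and $\xi$ there is $A\in E$, with $|A|\le C(1+|\xi|)$, such that*
$$f(\xi+AD+e)\le f(\xi+AD)+j\cdot e+M_1|e|^2$$
*for every $d\times d$ matrix $D=\operatorname{diag}(\pm1,\dots,\pm1)$, every $j\in\partial f(\xi+AD)$ and every $e\in E$.*

*Proof.* (i) By (2.2), the image under $b$ of a ball of fixed radius $R_0\ge1$ about the origin covers the unit ball. By the area formula, $\det\nabla b\ge R_0^{-md}$ at some point of the former ball. The eigenvalues lie in $[0,1]$, so each is at least $R_0^{-md}$ there.

(ii) Put $M_1:=2^{d+1}\Lambda+1$. By (1.2), the function $A\mapsto\sum_Df(\xi+AD)-M_1|A|^2$ has a maximizer with $|A|\le C(1+|\xi|)$. Take any $j_D\in\partial f(\xi+AD)$, and put
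$$R_D(A'):=f(\xi+AD+A'D)-f(\xi+AD)-j_D\cdot A'D\ge0.$$
Maximality gives
$$\sum_DR_D(A')+\Big(\sum_Dj_DD-2M_1A\Big)\cdot A'\le M_1|A'|^2\quad\text{for all }A'.$$
The linear term must therefore vanish. Thus $R_D(A')\le M_1|A'|^2$, and we take $A'=eD$. ■

Fix any $j_0$ as in (i). Let $P_i$ be the orthogonal projection of $E$ onto the matrices supported in the $i$th column. Let $\Gamma_i$ be the inverse of $P_iB_0^{-1}P_i$ on $P_iE$, extended by zero on $\ker P_i$. Put $\Gamma:=\sum_i\Gamma_i$, so that $I/M\le\Gamma\le I$. For $0<\rho\le1$ define
$$f_\rho(\xi):=\min_{\eta\in E}\Big\{f(\eta)+\frac1{2\rho}\Gamma^{-1}(\xi-\eta)\cdot(\xi-\eta)\Big\}.\tag{2.3}$$
Then $(\nabla f_\rho)^{-1}=b+\rho\Gamma$. Hence $\nabla f_\rho$ is $\frac12$-strongly monotone and $(M/\rho)$-Lipschitz. Since $-C\le f_\rho\le f$, we also have $|\nabla f_\rho(\xi)|\le C(1+|\xi|)$ uniformly in $\rho$.

Let $\varphi_\rho$ be the integral (1.1) of $f_\rho$. The mapping $S_\rho:=\nabla\varphi_\rho^*$ is 2-Lipschitz. For $j\in\partial f(\xi)$, Fenchel's inequality gives $f_\rho(\xi)\ge f(\xi)-\frac\rho2|j|^2$. Strong convexity of $\varphi$ and $\varphi_\rho\le\varphi$ then yield
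$$\tfrac12\|S_\rho(p)-S(p)\|^2\le(\varphi-\varphi_\rho)(S_\rho(p))\le C\rho(1+\|S_\rho(p)\|^2).$$
Thus $S_\rho\to S$ uniformly on bounded sets.

A *coefficient field* is a bounded measurable field $H$ of symmetric operators on $E$ that is uniformly positive definite. We put
$$\mathcal A[H]u:=-\operatorname{div}(H\nabla u),\qquad L[H]:=\mathcal A[H]^{-1}:X^*\to X.$$

**DEFINITION 2.4** *A field $\xi\in L^2$ is **$\rho$-admissible** if $\operatorname{dist}(\xi,\nabla X)\le\rho$ and $\nabla f_\rho(\omega,\cdot)$ is differentiable at $\xi(\omega)$ for a.e. $\omega$. In this case put*
$$p_\rho(\xi):=-\operatorname{div}\nabla f_\rho(\xi),\qquad L_\rho(\xi):=L[\nabla^2f_\rho(\xi)].$$
*A sequence $(\rho_k,\xi_k)$ **approximates** $\bar p\in X^*$ if $\rho_k\to0$, the fields $\xi_k$ are $\rho_k$-admissible and bounded in $L^2$, and $p_{\rho_k}(\xi_k)\to\bar p$. The set $\mathcal H(\bar p)$ consists of the limits of $L_{\rho_k}(\xi_k)$ in the weak operator topology along such sequences.*

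All these operators are symmetric and positive semidefinite, with norm at most 2. Every approximating sequence therefore has a subsequence along which they converge.

## 3. Laminates and linearization

Let $s$ be a bounded measurable 1-periodic function with mean zero, and put $s_n(\omega):=s(n\omega_i)$. For every $r\in L^2$ one has
$$s_nr\rightharpoonup0,\qquad\operatorname{dist}(s_nP_ir,\nabla X)\to0,\qquad\|\operatorname{div}(s_n(I-P_i)r)\|_{X^*}\to0.\tag{3.1}$$
The first assertion is the Riemann–Lebesgue lemma. For the others we may assume $r\in C_c^\infty$. If $\beta$ is a periodic primitive of $s$ and $r_i$ is the $i$th column of $r$, then $\nabla(n^{-1}\beta(n\omega_i)r_i)=s_nP_ir+O(1/n)$. The divergence in (3.1) equals $s_n\sum_{l\ne i}\partial_lr_l$. It tends to zero weakly in $L^2(\Omega;\mathbb R^m)$, hence strongly in $X^*$.

Take coefficient fields $H_1,\dots,H_N$ and constant weights $\lambda_l>0$ with sum one. Their *laminate in direction $i$* is the coefficient field $H$ defined by
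$$He\cdot e:=\min\Big\{\sum_l\lambda_lH_le_l\cdot e_l\ \Big|\ \sum_l\lambda_le_l=e,\ \ e_l-e\in P_iE\Big\}.\tag{3.2}$$
Common ellipticity bounds of the $H_l$ pass to $H$. A feasible family $(e_l)$ is the minimizer exactly when $P_iH_le_l$ does not depend on $l$. In that case $He=\sum_l\lambda_lH_le_l$. We recall the proof of the classical lamination theorem.

**PROPOSITION 3.1** *Partition $[0,1)$ into intervals $I_l$ of lengths $\lambda_l$. Let $H^n$ equal $H_l$ where the fractional part of $n\omega_i$ lies in $I_l$. Then $L[H^n]\to L[H]$ in the weak operator topology.*

*Proof.* Let $v=L[H]z$, and let $(e_l)$ be the minimizer in (3.2) for $e=\nabla v$. Denote by $\chi_l^n$ the indicator of the $l$th family of layers, and put $e^n:=\sum_l\chi^n_le_l$. Then
$$e^n=\nabla v+\sum_l(\chi_l^n-\lambda_l)(e_l-\nabla v),\qquad H^ne^n=H\nabla v+\sum_l(\chi_l^n-\lambda_l)(H_le_l-H\nabla v).$$
Here $e_l-\nabla v\in P_iE$ and $H_le_l-H\nabla v\in\ker P_i$. By (3.1) there are $v_n\rightharpoonup v$ with $\nabla v_n-e^n\to0$ and $\mathcal A[H^n]v_n\to z$. Hence $v_n-L[H^n]z\to0$. ■

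The next result is a mean value theorem in which lamination takes the place of the convex hull.

**PROPOSITION 3.2** *Let $a(\omega,\cdot)$ be a $\frac12$-strongly monotone and $\ell$-Lipschitz gradient mapping on $E$, where $\ell\ge1$. Assume that $a$ is measurable in $\omega$ and $a(\cdot,0)\in L^2$. For $x\ne x'$ in $X$ put*
$$w:=x'-x,\qquad\sigma:=a(\nabla x')-a(\nabla x),\qquad z:=-\operatorname{div}\sigma.$$
*Then $w$ lies in the weak closure of the vectors $L[\nabla a(\xi)]z$, where $\nabla a(\xi)$ exists a.e. and $\|\xi-\nabla x\|\le9\ell^2\|w\|$.*

*Proof.* For fixed $\omega$ put $T\xi:=P_1a(\xi)+(I-P_1)\xi$. This mapping is $2\ell$-Lipschitz, and increments satisfy
$$\tfrac12|\Delta\xi|^2\le P_1\Delta a\cdot\Delta\xi+\Delta a\cdot(I-P_1)\Delta\xi\le2\ell\,|\Delta T|\,|\Delta\xi|.$$
By invariance of domain, $T$ is a bijection of $E$ with a $4\ell$-Lipschitz inverse. For $c\in E$ and $s\in[0,1]$ define
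$$\xi_s:=T^{-1}\big((1-s)T\nabla x+sT\nabla x'+c\big).$$
Then $|\xi_s-\nabla x|\le8\ell^2|\nabla w|+4\ell|c|$.

The mapping $T$ preserves null sets. By the theorems of Rademacher and Fubini, for a.e. $c$ the derivative $H_s:=\nabla a(\xi_s)$ therefore exists for a.e. $(\omega,s)$. Fix such a $c$ and put $e_s:=\partial_s\xi_s$. Then $|e_s|\le8\ell^2|\nabla w|$ and
$$P_1H_se_s+(I-P_1)e_s=T\nabla x'-T\nabla x.\tag{3.3}$$
Moreover, uniformly in $\omega$,
$$\int_0^1e_s\,ds=\nabla w+O(|c|),\qquad\int_0^1H_se_s\,ds=\sigma+O(|c|).$$

Let $\varepsilon>0$ and take $c$ small. Choose $s_1,\dots,s_N$ outside the exceptional null set so that
$$\bar e:=\frac1N\sum_le_{s_l},\qquad\bar\sigma:=\frac1N\sum_lH_{s_l}e_{s_l}$$
are within $\varepsilon$ of $\nabla w$ and $\sigma$ in $L^2$. This is possible because independent uniform sampling has mean square error $O(1/N)$.

Let $H$ be the laminate of the $H_{s_l}$ in direction 1, with equal weights. By (3.3), $(e_{s_l})$ is the minimizer in (3.2) for $\bar e$. Thus $H\bar e=\bar\sigma$, and consequently $\|L[H]z-w\|\le2(\ell+1)\varepsilon$. By Proposition 3.1, $L[H]z$ is the weak limit of $L[\nabla a(\xi^n)]z$, where $\xi^n$ equals $\xi_{s_l}$ on the $l$th family of layers. These fields satisfy the required bound when $c$ is small. ■

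**COROLLARY 3.3** *Put $t(\rho):=\rho^4/(18M^3)$. Let $\rho_k\to0$, $p_k\to\bar p$, $\|z_k\|\le1$ and $0<t_k\le t(\rho_k)$. Then there are $\xi_k$ such that $(\rho_k,\xi_k)$ approximates $\bar p$ and*
$$L_{\rho_k}(\xi_k)z_k-\Delta_{t_k}S_{\rho_k}(p_k;z_k)\rightharpoonup0.$$

*Proof.* If $z_k=0$, use any unit vector to construct $\xi_k$. Apply Proposition 3.2 with $a=\nabla f_{\rho_k}$, $\ell=M/\rho_k$, $x=S_{\rho_k}(p_k)$ and $x'=S_{\rho_k}(p_k+t_kz_k)$. The fields obtained satisfy $\|\xi-\nabla x\|\le18\ell^2t_k\le\rho_k/\ell$. They are therefore $\rho_k$-admissible, and $\|p_{\rho_k}(\xi)-p_k\|\le\rho_k$. A diagonal choice completes the proof. ■

Conversely, we must show that each $L_\rho(\xi)$ nearly describes the behavior of the original operator $S$ at some point. For $0<\delta\le\frac12$, let $s_\delta$ be the 1-periodic function equal to $1$ on $[0,1-\delta)$ and to $1-1/\delta$ on $[1-\delta,1)$. It has mean zero. For a simple function $\delta:\Omega\to(0,\frac12]$ put
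$$D_n(\omega):=\operatorname{diag}\big(s_{\delta(\omega)}(n\omega_1),\dots,s_{\delta(\omega)}(n\omega_d)\big),\qquad N_n:=\{D_n\ne I\}.$$
Apply (3.1) and periodic averaging on each level set of $\delta$. For $r\in L^2$ and $0\le W\in L^1(\Omega)$ we obtain
$$\begin{gathered}rD_n\rightharpoonup0,\qquad\operatorname{dist}(rD_n,\nabla X)\to0,\\ \|r(D_n-I)\|^2\to\int\frac{|r|^2}\delta,\qquad\limsup_n\int_{N_n}W\le d\int\delta W.\end{gathered}\tag{3.4}$$
Thus $rD_n$ is almost a gradient and equals $r$ outside the thin walls $N_n$. For $\delta\equiv\frac12$ we write $D_n'$; its diagonal entries are $\pm1$. Put $C_0:=4dM_1$.

**PROPOSITION 3.4** *Let $x\in X$ and $j\in L^2$, and assume that $B:=\nabla b(j)$ exists a.e. Let $0<\theta\le\frac12$, and let $\delta$ be a simple function with values in $(0,\theta]$. Let $F\subset X^*$ be a finite-dimensional subspace, and let $L:X^*\to X$ be linear and symmetric with $\|L\|\le2$. Suppose that*
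$$\big|\big\langle z,\big(L[(B+\kappa\delta I)^{-1}]-L\big)z\big\rangle\big|\le\theta\quad\text{for }z\in\mathbb B_F,\ \kappa\in\{C_0,1/C_0\}.\tag{3.5}$$
*Then there are $p'\in X^*$ and $\tau\in(0,\theta)$ such that*
$$\|p'+\operatorname{div}j\|^2\le\theta+C\int\Big(\frac{|b(j)-\nabla x|^2}{\delta}+\delta(1+|j|^2)\Big),\tag{3.6}$$
$$|\langle h,\Delta_\tau S(p';z)-Lz\rangle|\le C\sqrt\theta\quad\text{for all }h,z\in\mathbb B_F.\tag{3.7}$$
*The constant $C$ is independent of $x,j,\theta,\delta,F$ and $L$.*

*Proof.* **Step 1: the states.** Put $r:=b(j)-\nabla x$ and
$$\eta_n:=\nabla x+rD_n=b(j)+r(D_n-I).$$
On $N_n$, let $A_n$ be given by Proposition 2.3(ii) for $\eta_n$. Put $A_n:=0$ elsewhere. Choose $l(n)$ with $\operatorname{dist}(A_nD'_{l(n)},\nabla X)\le1/n$, and set $\xi_n:=\eta_n+A_nD'_{l(n)}$. By (3.4) there are $y_n\in X$ with $\|\nabla y_n-\xi_n\|\to0$.

Off $N_n$ we have $\xi_n=b(j)$. Choose $j_n\in\partial f(\xi_n)$ with $j_n=j$ off $N_n$, and put $p_n:=-\operatorname{div}j_n$. By (2.2),
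$$|\xi_n|+|j_n|\le C(1+|j|+|r(D_n-I)|).$$
Hence $\xi_n$ and $j_n$ are bounded in $L^2$. By (3.4), $p'=p_n$ satisfies (3.6) for all large $n$.

Consider the convex functions
$$\psi_{n,\tau}(z):=\tau^{-2}\Big[\varphi^*(p_n+\tau z)-\int f^*(j_n)-\tau\langle z,y_n\rangle\Big].$$
For $\sigma\in L^2$ put
$$e_\tau(\sigma):=\frac{b(j+\tau\sigma)-b(j)}\tau,\qquad\beta_\tau(\sigma):=\frac{f^*(j+\tau\sigma)-f^*(j)-\tau\sigma\cdot b(j)}{\tau^2}.$$
We have $|e_\tau(\sigma)|\le|\sigma|$ and $0\le\beta_\tau(\sigma)\le\frac12|\sigma|^2$. By dominated convergence, $e_\tau(\sigma)\to B\sigma$ in $L^2$ and $\beta_\tau(\sigma)\to\frac12B\sigma\cdot\sigma$ in $L^1$ as $\tau\downarrow0$. Write $L_\kappa:=L[(B+\kappa\delta I)^{-1}]$.

**Step 2: the upper bound.** Fix $z\in X^*$ and put $\sigma:=(B+C_0\delta I)^{-1}\nabla L_{C_0}z$. Then $z=-\operatorname{div}\sigma$, so $\varphi^*(p_n+\tau z)\le\int f^*(j_n+\tau\sigma)$.

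Expand the integrand at $j_n$. The linear term contributes $\tau\int\sigma\cdot\xi_n=\tau\langle z,y_n\rangle+o(1)$. The remainder equals $\tau^2\beta_\tau(\sigma)$ off $N_n$ and is at most $\frac12\tau^2|\sigma|^2$ on $N_n$. Therefore
$$\limsup_{\tau\downarrow0}\limsup_n\psi_{n,\tau}(z)\le\frac12\int(B\sigma\cdot\sigma+d\delta|\sigma|^2)\le\frac12\langle z,L_{C_0}z\rangle.\tag{3.8}$$

**Step 3: the lower bound.** Now put $v:=L_{1/C_0}z$, $\sigma:=(B+\delta I/C_0)^{-1}\nabla v$ and $e_\tau:=e_\tau(\sigma)$. For fixed $\tau$ define
$$\zeta_n:=\nabla v+(e_\tau-\nabla v)D_n=e_\tau+(e_\tau-\nabla v)(D_n-I).$$
By (3.4) there are $v_n\rightharpoonup v$ in $X$ with $\|\nabla v_n-\zeta_n\|\to0$. Test the supremum defining $\varphi^*(p_n+\tau z)$ with $y_n+\tau v_n$. The functional $\xi\mapsto\int f(\xi)$ is Lipschitz on bounded subsets of $L^2$, and $f^*(j_n)=j_n\cdot\xi_n-f(\xi_n)$. Thus, as $n\to\infty$,
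$$\psi_{n,\tau}(z)\ge\langle z,v\rangle-\int\frac{f(\xi_n+\tau\zeta_n)-f(\xi_n)-\tau j_n\cdot\zeta_n}{\tau^2}+o(1).$$

On $N_n$ the integrand is at most $M_1|\zeta_n|^2$, by the choice of $A_n$. Off $N_n$ we have $\xi_n+\tau\zeta_n=b(j+\tau\sigma)$. There, by Fenchel's equality, the integrand equals $\sigma\cdot e_\tau-\beta_\tau(\sigma)$, a function that is nonnegative on all of $\Omega$. Using (3.4), we get
$$\liminf_{\tau\downarrow0}\liminf_n\psi_{n,\tau}(z)\ge\langle z,v\rangle-\frac12\int\Big(B\sigma\cdot\sigma+C_0\delta|B\sigma|^2+\frac{C_0}\delta|\nabla v-B\sigma|^2\Big).$$
Since $\nabla v-B\sigma=\delta\sigma/C_0$, the first and third terms together integrate to $\langle z,v\rangle$. Also $|B\sigma|^2\le B\sigma\cdot\sigma$. Hence
$$\liminf_{\tau\downarrow0}\liminf_n\psi_{n,\tau}(z)\ge\tfrac12(1-C_0\theta)\langle z,L_{1/C_0}z\rangle.\tag{3.9}$$

**Step 4: passage to gradients.** Choose $\tau_k\downarrow0$ and then $n_k\to\infty$ so that $\psi_{n_k,\tau_k}$ obeys the bounds in (3.8) and (3.9), up to $1/k$, at the first $k$ points of a dense sequence in $F$. Convex functions on $F$ that are pointwise bounded on a dense set have a locally uniformly convergent subsequence (Rockafellar, 1970, Theorem 10.9). By (3.5), for some large $k$ the function
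$$R(z):=\psi_{n_k,\tau_k}(z)-\tfrac12\langle z,Lz\rangle$$
therefore satisfies $|R|\le C\theta$ on $2\mathbb B_F$.

The gradient of $R$ is 3-Lipschitz. Comparing $R(z+\sqrt\theta h)$ with $R(z)$ gives $|\langle h,\nabla R(z)\rangle|\le C\sqrt\theta$ for $h,z\in\mathbb B_F$. Finally,
$$\nabla R(z)-\nabla R(0)=\Delta_{\tau_k}S(p_{n_k};z)-Lz,$$
which proves (3.7). ■

When $B$ is singular, the two operators $L_\kappa$ in (3.5) may be far apart. We bring them together by inserting layers of the state $j_0$. These layers produce the term $\rho\Gamma$, which explains the choice of metric in (2.3).

**PROPOSITION 3.5** *There is $\rho_0>0$, and for each $R>0$ a constant $C_R$, with the following property. Let $\rho\le\rho_0$, let $\xi$ be $\rho$-admissible with $\|\xi\|\le R$, and let $F\subset X^*$ be a finite-dimensional subspace. Then there are $p'$ and $\tau>0$ such that*
$$\|p'-p_\rho(\xi)\|+\tau\le C_R\rho^{1/4},$$
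$$|\langle h,\Delta_\tau S(p';z)-L_\rho(\xi)z\rangle|\le C\rho^{1/4}\quad\text{for all }h,z\in\mathbb B_F.$$

*Proof.* Put $j:=\nabla f_\rho(\xi)$, so that $\xi=b(j)+\rho\Gamma j$ and $\|j\|\le C_R$. Since $\nabla f_\rho$ is bi-Lipschitz, $B:=\nabla b(j)$ exists a.e., and
$$\nabla^2f_\rho(\xi)=(B+\rho\Gamma)^{-1}.$$
Choose $x\in X$ with $\|\nabla x-\xi\|\le\rho$. Then $\|b(j)-\nabla x\|\le C_R\rho$.

For nonnegative quadratic forms, write $G\approx G'$ if $(1-C\sqrt\rho)G'\le G\le(1+C\sqrt\rho)G'$. For small $\rho$ this relation is preserved by inversion and by $H\mapsto L[H]$.

For $\kappa\in\{C_0,1/C_0\}$ put
$$G:=(B_0+\kappa\sqrt\rho\,I)^{-1},\qquad H^{(0)}:=(B+\kappa\rho^{3/2}I)^{-1}.$$
For $i=1,\dots,d$, let $H^{(i)}$ be the laminate of $H^{(i-1)}$ and $G$ in direction $i$, with weights $1-\rho$ and $\rho$. For small $\rho$ all these fields are at least $I/2$. Moreover, $G\le MI$ and $G\approx B_0^{-1}$.

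The feasible pairs in (3.2) are $e_1=e-\zeta$ and $e_2=e_1+\zeta/\rho$, where $\zeta\in P_iE$. Their energy is
$$(1-\rho)H^{(i-1)}e_1\cdot e_1+\rho Ge_1\cdot e_1+2Ge_1\cdot\zeta+\rho^{-1}G\zeta\cdot\zeta.$$
We have $G\le2MH^{(i-1)}$ and $|2Ge_1\cdot\zeta|\le\sqrt\rho\,(Ge_1\cdot e_1+\rho^{-1}G\zeta\cdot\zeta)$. Consequently,
$$H^{(i)}e\cdot e\approx\min_{\zeta\in P_iE}\big\{H^{(i-1)}(e-\zeta)\cdot(e-\zeta)+\rho^{-1}B_0^{-1}\zeta\cdot\zeta\big\}.$$
Conjugating this infimal convolution gives $(H^{(i)})^{-1}\approx(H^{(i-1)})^{-1}+\rho\Gamma_i$. Since $\Gamma\ge I/M$, induction yields $(H^{(d)})^{-1}\approx B+\rho\Gamma$. Thus, for both values of $\kappa$,
$$\|L[H^{(d)}]-L_\rho(\xi)\|\le C\sqrt\rho.\tag{3.10}$$

We now replace the laminates by actual layers. Put $U_{d+1}:=\emptyset$ and, for $i=d,\dots,1$,
$$U_i:=U_{i+1}\cup\{\omega\in\Omega\mid\text{the fractional part of }n_i\omega_i\text{ is less than }\rho\}.$$
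Let $G_i$ equal $G$ on $U_i$ and $H^{(i-1)}$ elsewhere, so that $G_{d+1}=H^{(d)}$. By Proposition 3.1, $L[G_i]\to L[G_{i+1}]$ weakly as $n_i\to\infty$. Choose $n_d,\dots,n_1$ successively so large that the following hold.

- For both values of $\kappa$, the quadratic forms of $L[G_1]$ and $L[H^{(d)}]$ differ by at most $\sqrt\rho$ on $\mathbb B_F$.
- The set $U:=U_1$ satisfies $\int_U(1+|j|^2+|\nabla x|^2)\le C_R\rho$.

Define $(\tilde j,\delta):=(j_0,\sqrt\rho)$ on $U$ and $(\tilde j,\delta):=(j,\rho^{3/2})$ off $U$. Then $(\nabla b(\tilde j)+\kappa\delta I)^{-1}=G_1$. By (3.10), condition (3.5) holds for $\tilde j$ with $L=L_\rho(\xi)$ and $\theta=C\sqrt\rho$. Moreover, $\|\tilde j-j\|^2\le C_R\rho$ and
$$\int\Big(\frac{|b(\tilde j)-\nabla x|^2}\delta+\delta(1+|\tilde j|^2)\Big)\le C_R\Big(\frac{\rho^2}{\rho^{3/2}}+\frac\rho{\sqrt\rho}+\sqrt\rho\Big)=3C_R\sqrt\rho.$$
Proposition 3.4 gives the conclusion. ■

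## 4. Second-order chain rules

We can now prove the main result.

**THEOREM 4.1** *Assume (1.2), and let $\bar p\in\partial\varphi(\bar x)$, $u\in X$ and $z\in X^*$.*

(i) *One has $z\in\partial_N^2\varphi(\bar x,\bar p)(u)$ if and only if there are a sequence $(\rho_k,\xi_k)$ approximating $\bar p$ and vectors $u_k\rightharpoonup u$ such that*
$$z_k:=-\operatorname{div}\big(\nabla^2f_{\rho_k}(\xi_k)\nabla u_k\big)\rightharpoonup z.\tag{4.1}$$

(ii) *One has $u\in\partial_M^2\varphi^*(\bar p)(z)$ if and only if such sequences exist with norm convergence in (4.1). Equivalently,*
$$\partial_M^2\varphi^*(\bar p)(z)=\{Lz\mid L\in\mathcal H(\bar p)\}.$$

*Proof.* The condition in (i) is unchanged when $(u,z)$ is replaced by $(-u,-z)$. By (2.1), it suffices to show that it characterizes $u\in\partial_N^2\varphi^*(\bar p)(z)$. We treat the normal and mixed cases together. By positive homogeneity we may always assume $\|z_k\|\le1$.

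Let $v_k\in\widehat\partial\langle z_k,S\rangle(p_k)$, where $p_k\to\bar p$, $v_k\rightharpoonup u$, and $z_k$ converges to $z$ weakly or in norm. Proposition 2.2(i) gives $\rho_k\to0$, $t_k\le t(\rho_k)$ and $p_k'\to\bar p$ with
$$\Delta_{t_k}S_{\rho_k}(p_k';z_k)-v_k\to0.$$
Corollary 3.3 then gives a sequence $(\rho_k,\xi_k)$ approximating $\bar p$ such that $u_k:=L_{\rho_k}(\xi_k)z_k\rightharpoonup u$. This is (4.1), with the same vectors $z_k$.

Conversely, let sequences as in (4.1) be given. Fix a dense sequence $(h_i)$ in $X^*$, and put $F_k:=\operatorname{span}\{h_1,\dots,h_k,z_k\}$. Apply Proposition 3.5 and then Proposition 2.2(ii) on $F_k$. We obtain $p_k\to\bar p$ and $v_k\in\widehat\partial\langle z_k,S\rangle(p_k)$ with
$$|\langle h,v_k-u_k\rangle|\le C\rho_k^{1/4}\quad\text{for all }h\in\mathbb B_{F_k}.$$
Since $\|v_k\|\le1$, it follows that $v_k\rightharpoonup u$. Hence $u\in\partial_N^2\varphi^*(\bar p)(z)$, and $u\in\partial_M^2\varphi^*(\bar p)(z)$ if $z_k\to z$.

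In the latter case $L_{\rho_k}(\xi_k)z\rightharpoonup u$. Passing to a subsequence gives $u=Lz$ with $L\in\mathcal H(\bar p)$. Every such $Lz$ arises by taking $z_k=z$. ■

**REMARK 4.2** Both mappings in Theorem 4.1 are odd. In contrast, the function $\psi(x)=\frac12x^2+\frac12(x^+)^2$ on $\mathbb R$ has $\partial^2\psi(0)(1)=[1,2]$ and $\partial^2\psi(0)(-1)=\{-2,-1\}$.

For general $f$ the formulas above involve a limit in $\rho$. If $\nabla f$ is Lipschitz, they reduce to data at the reference state. Let $\Sigma(\omega)$ be the compact set of limits of $\nabla^2f(\omega,\xi)$ as $\xi\to\nabla\bar x(\omega)$ through points where this Hessian exists. Denote by $\mathcal S$ the set of measurable selections of $\Sigma$.

**THEOREM 4.3** *Assume (1.2), and suppose that $\nabla f(\omega,\cdot)$ exists and is $\ell$-Lipschitz for all $\omega$. Put $\bar p:=\nabla\varphi(\bar x)$.*

(i) *The set $\partial_M^2\varphi^*(\bar p)(z)$ is the weak closure of $\{L[H]z\mid H\in\mathcal S\}$. It is also the set of weak limits of $\Delta_{t_k}S(p_k;z)$ with $p_k\to\bar p$ and $t_k\downarrow0$.*

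(ii) *One has $\partial_M^2\varphi(\bar x)(u)=\{\mathcal A[H]u\mid H\text{ is a measurable selection of }\operatorname{co}\Sigma\}$.*

(iii) *For any $H_0\in\mathcal S$ one has $\partial_N^2\varphi(\bar x)(u)=\mathcal A[H_0]u+Z$. Here $Z\subset X^*$ is the space of functionals bounded with respect to the seminorm*
$$\nu(w):=\Big(\int\max_{H\in\Sigma(\omega)}|(H-H_0)\nabla w|^2\Big)^{1/2}.$$

*Proof.* Constants may now depend on $\ell$ and $\bar x$. For $H\in\mathcal S$ and small $\theta>0$ we can choose a measurable $\xi$ with
$$|\xi-\nabla\bar x|\le\theta,\qquad|\nabla^2f(\xi)-H|\le\theta\quad\text{a.e.}\tag{4.2}$$

**Proof of (i).** We may assume $\|z\|=1$. Apply Proposition 3.4 with $x=\bar x$, $j=\nabla f(\xi)$, $\delta\equiv\theta$ and $L=L[H]$, using $C\theta$ in place of $\theta$. Its hypothesis holds because $|B+\kappa\delta I-H^{-1}|\le C\theta$. We obtain (3.7) with $\|p'-\bar p\|\le C\sqrt\theta$.

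Let $\theta\downarrow0$ while the subspaces $F\ni z$ increase to a dense subspace. Then $L[H]z$ is a weak limit of difference quotients, and it belongs to $\partial_M^2\varphi^*(\bar p)(z)$ by Proposition 2.2(ii). Both sets are bounded and, by a diagonal argument, weakly closed.

By Proposition 2.2(i) with $T_\rho=S$, every element of $\partial_M^2\varphi^*(\bar p)(z)$ is a weak limit of difference quotients. Let $u$ be any such limit. Proposition 3.2 gives $\xi_k\to\nabla\bar x$ in $L^2$ with $L[H_k]z\rightharpoonup u$, where $H_k:=\nabla^2f(\xi_k)$. The nearest selections $H_k'\in\mathcal S$ satisfy $H_k-H_k'\to0$ in measure. It remains to show that $L[H_k]-L[H_k']\to0$ weakly.

We use the decomposition lemma of Fonseca, Müller and Pedregal (1998, Lemma 1.2). Along a subsequence of any bounded sequence $(v_k)\subset X$, it gives $w_k\in X$ such that $|\nabla w_k|^2$ is equi-integrable and $\nabla w_k-\nabla v_k\to0$ in measure. (For the boundary values, subtract the weak limit, apply the lemma on a ball containing $\Omega$, and multiply by cutoffs increasing slowly to $1_\Omega$.)

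Take $v_k=L[H_k]h$ with $h\in X^*$. Then $w_k-v_k\rightharpoonup0$, and Vitali's theorem gives
$$\int H_k'\nabla w_k\cdot\nabla w_k\le\int H_k\nabla v_k\cdot\nabla v_k+o(1).$$
Therefore
$$\langle h,L[H_k']h\rangle\ge2\langle h,w_k\rangle-\int H_k'\nabla w_k\cdot\nabla w_k\ge\langle h,L[H_k]h\rangle-o(1).$$
The argument applies to every subsequence and with $H_k,H_k'$ interchanged. Polarization proves the claim.

**Upper estimates in (ii) and (iii).** Let $z\in\partial_N^2\varphi(\bar x)(u)$. By Proposition 2.2(i), $z$ is the weak limit of $\Delta_{t_k}\nabla\varphi(x_k;u_k)$, where $x_k\to\bar x$, $t_k\downarrow0$ and $u_k\rightharpoonup u$. In the mixed case $u_k\to u$.

By the mean value theorem for generalized Jacobians (Clarke, 1983, Proposition 2.6.5), these quotients equal $\mathcal A[H_k]u_k$, where $H_k(\omega)$ lies in the convex hull of the limiting Hessians along the segment $[\nabla x_k,\nabla x_k+t_k\nabla u_k]$. Hence $\operatorname{dist}(H_k,\operatorname{co}\Sigma)\to0$ in measure. In the mixed case, a weak\* cluster point $H$ of $(H_k)$ is a selection of $\operatorname{co}\Sigma$, and $z=\mathcal A[H]u$. In the normal case,
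$$\langle z-\mathcal A[H_0]u,w\rangle=\lim_k\int\nabla u_k\cdot(H_k-H_0)\nabla w\le\sup_k\|u_k\|\,\nu(w).$$

**Lower estimate in (ii).** Let $H\in\mathcal S$, take $\xi$ from (4.2), and put $\delta\equiv\theta$. By (3.4) there are $y_n\in X$ with
$$\nabla y_n-\nabla\bar x-(\xi-\nabla\bar x)D_n\to0,\qquad\limsup_n\|y_n-\bar x\|\le C\sqrt\theta.$$
Splitting $\Omega$ into $N_n$ and its complement, we obtain for each $w\in X$
$$\limsup_{\tau\downarrow0}\limsup_n\|\Delta_\tau\nabla\varphi(y_n;w)-\mathcal A[H]w\|\le(\theta+2\ell\sqrt{d\theta})\|w\|.$$
The quotients are equi-Lipschitz in $w$, so this estimate is uniform on finite-dimensional balls. Proposition 2.2(ii) yields $\mathcal A[H]u\in\partial_M^2\varphi(\bar x)(u)$. The latter set is weakly closed. By Lyapunov's theorem, $\mathcal S$ is weak\* dense in the selections of $\operatorname{co}\Sigma$. This proves (ii).

**Lower estimate in (iii).** Let $N$ be the dimension of the space of symmetric operators on $E$. For $i=1,\dots,N$ choose $H_i(\omega)\in\Sigma(\omega)$ farthest from the affine hull of $H_0(\omega),\dots,H_{i-1}(\omega)$. Every $H-H_0$ with $H\in\Sigma$ is then a linear combination of the $H_i-H_0$ with coefficients bounded by $2^N$. Hence $\nu(w)^2\le C\sum_i\|(H_i-H_0)\nabla w\|^2$. By the Riesz theorem, each $z'\in Z$ has the form
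$$z'=-\operatorname{div}\sum_{i=1}^N(H_i-H_0)\eta_i,\qquad\eta_i\in L^2.$$

Partition $\Omega$ into sets $\Omega_1^k,\dots,\Omega_N^k$ whose indicators converge weakly\* to $1/N$. Put $r_k:=2^dN\eta_i-\nabla u$ on $\Omega_i^k$. Let $H^{k,n}$ equal $H_i$ on $\Omega_i^k\cap\{D_n'=I\}$ and $H_0$ elsewhere. By (3.4) there are $u_{k,n}\in X$ with $\nabla u_{k,n}-\nabla u-r_kD_n'\to0$ as $n\to\infty$.

Letting first $n\to\infty$ and then $k\to\infty$, we have, with uniform bounds,
$$u_{k,n}\rightharpoonup u,\qquad(H^{k,n}-H_0)\nabla u_{k,n}\rightharpoonup\sum_i(H_i-H_0)\eta_i.$$
By (ii), $\mathcal A[H^{k,n}]u_{k,n}\in\partial_M^2\varphi(\bar x)(u_{k,n})$. A diagonal argument gives $\mathcal A[H_0]u+z'\in\partial_N^2\varphi(\bar x)(u)$. ■

The weak closure in (i) cannot be replaced by taking the convex hull of the coefficients.

**EXAMPLE 4.4** Let $m=1$, $\Omega=(-2,2)^2$, $\bar x=0$ and
$$f(\xi)=\tfrac12|\xi|^2+\tfrac12(\xi_1^+)^2+\tfrac12(\xi_2^+)^2.$$
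Then $\Sigma$ consists of the diagonal matrices with diagonal entries in $\{1,2\}$. Laminate $I$ and $2I$ with equal weights and normal $(1,-1)$. The resulting matrix $H^*$ has eigenvalues $4/3$ and $3/2$ and off-diagonal entries $1/12$.

Put $u:=(1-\max\{|\omega_1|,|\omega_2|\})^+$ and $z:=\mathcal A[H^*]u$. By Theorem 4.3(i) and Proposition 3.1 in rotated coordinates, $u\in\partial_M^2\varphi^*(0)(z)$.

Choose $w\in X$ equal to $\operatorname{sign}(\omega_1\omega_2)\min\{|\omega_1|,|\omega_2|\}$ on $[-1,1]^2$. Almost everywhere on this square,
$$\partial_1u\,\partial_1w=\partial_2u\,\partial_2w=0,\qquad\partial_1u\,\partial_2w+\partial_2u\,\partial_1w=-1.$$
Thus $\langle z,w\rangle=-1/3$, whereas $\langle\mathcal A[H]u,w\rangle=0$ for every diagonal field $H$. So $u\ne L[H]z$ for every selection $H$ of $\operatorname{co}\Sigma$.

In this example Theorem 4.3(iii) gives $\partial_N^2\varphi(0)(v)=X^*$ for every $v\in X$. The normal construction therefore carries no information on stability here.

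## 5. Lipschitzian stability

A mapping $\Phi$ is *metrically regular* at $(\bar x,\bar q)\in\operatorname{gph}\Phi$ if, for some $\kappa$ and all $(x,q)$ near this point,
$$\operatorname{dist}(x,\Phi^{-1}(q))\le\kappa\operatorname{dist}(q,\Phi(x)).$$
This is equivalent to the Aubin property of $\Phi^{-1}$. The mapping is *strongly metrically regular* if $\Phi^{-1}$ has a single-valued Lipschitz localization around $(\bar q,\bar x)$.

**THEOREM 5.1** *Assume (1.2). Let $g:X\to X^*$ be strictly differentiable at $\bar x$ with compact derivative $K$. Let $\bar p\in\partial\varphi(\bar x)$ and $\bar q:=g(\bar x)+\bar p$. The following are equivalent.*

(a) *$g+\partial\varphi$ is metrically regular at $(\bar x,\bar q)$.*

(b) *$g+\partial\varphi$ is strongly metrically regular at $(\bar x,\bar q)$.*

(c) *$I+KL$ is invertible for every $L\in\mathcal H(\bar p)$.*

(d) *$u\in\partial_M^2\varphi^*(\bar p)(-K^*u)$ implies $u=0$.*

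*Under the assumptions of Theorem 4.3, these are also equivalent to:*

(e) *The operators $\mathcal A[H]+K$, $H\in\mathcal S$, are invertible with uniformly bounded inverses.*

*Proof.* Both regularity properties are preserved by adding a mapping with zero Lipschitz modulus at $\bar x$ (Dontchev and Rockafellar, 2014, Sections 5E and 5F). We may thus assume $g=K$. Clearly (b) implies (a). Since $(I+KL)^*=I+LK^*$, the equivalence of (c) and (d) follows from Theorem 4.1(ii) and the Fredholm alternative.

**(a) implies (c).** Let $L\in\mathcal H(\bar p)$. Apply Proposition 3.5 along a sequence defining $L$, with increasing subspaces whose union is dense. This gives $p_k\to\bar p$ and $\tau_k\to0$ such that
$$\Delta_{\tau_k}S(p_k;z)\rightharpoonup Lz\quad\text{whenever }\|z\|\le1.$$
Put $x_k:=S(p_k)$ and $q_k:=p_k+Kx_k$. Given $h\in X^*$, metric regularity provides, for large $k$, vectors $v_k$ with $\|v_k\|\le2\kappa\|h\|$ and
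$$q_k+\tau_kh\in(K+\partial\varphi)(x_k+\tau_kv_k).$$
Equivalently, $v_k=\Delta_{\tau_k}S(p_k;h-Kv_k)$. Along a subsequence $v_k\rightharpoonup v$, and $h-Kv_k\to z:=h-Kv$ in norm. If $h$ is small, then $\|z\|\le1$, so $v=Lz$ and $h=z+KLz$. Thus $I+KL$ is surjective and hence invertible.

**(c) implies (b).** Put $T_\rho:=I+KS_\rho$. We claim that there is $c>0$ such that
$$\|T_\rho(p')-T_\rho(p)\|\ge c\|p'-p\|\tag{5.1}$$
whenever $\rho<c$, $\|p-\bar p\|<c$ and $\|p'-p\|\le t(\rho)$.

Otherwise there are $\rho_k\to0$, $p_k\to\bar p$, $0<t_k\le t(\rho_k)$ and unit vectors $z_k$ such that $z_k+Kv_k\to0$, where $v_k:=\Delta_{t_k}S_{\rho_k}(p_k;z_k)$. Along a subsequence $v_k\rightharpoonup v$ and $z_k\to z:=-Kv$, so $\|z\|=1$. Corollary 3.3 gives $v=Lz$ for some $L\in\mathcal H(\bar p)$. Then $z+KLz=0$, contrary to (c).

On the open ball of radius $c$ about $\bar p$, the mapping $T_\rho$ is thus a locally injective compact perturbation of the identity. By Schauder's invariance of domain theorem it is a local homeomorphism. Its local inverses are $(1/c)$-Lipschitz, and it is itself Lipschitz with constant $c':=1+2\|K\|$.

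A theorem of John (1968) states that a local homeomorphism on a ball of radius $r$, with local bi-Lipschitz bounds $c$ and $c'$, satisfies these bounds for all pairs of points in the concentric ball of radius $rc/c'$. Hence (5.1) holds throughout the open ball $V$ of radius $c^2/c'$ about $\bar p$. This ball does not depend on $\rho$.

Letting $\rho\downarrow0$, we obtain (5.1) on $V$ for $T:=I+KS$. By invariance of domain, $T(V)$ is a neighborhood of $\bar q$. The inclusion $q\in Kx+\partial\varphi(x)$ holds exactly when $x=S(p)$ for $p=q-Kx$, and then $T(p)=q$. For $(x,q)$ near $(\bar x,\bar q)$ we have $p\in V$. Thus $S\circ(T|_V)^{-1}$ gives the required localization.

**(d) is equivalent to (e).** Suppose that (d) fails at $u\ne0$. Theorem 4.3(i) gives $H_k\in\mathcal S$ with $u_k:=-L[H_k]K^*u\rightharpoonup u$. Then $(\mathcal A[H_k]+K^*)u_k\to0$, so (e) fails.

Conversely, the operators in (e) are Fredholm of index zero. If (e) fails, there are therefore $H_k\in\mathcal S$ and unit vectors $u_k\rightharpoonup u$ with $(\mathcal A[H_k]+K^*)u_k\to0$. It follows that $u_k+L[H_k]K^*u\to0$ in norm. Hence $u\ne0$, and Theorem 4.3(i) shows that (d) fails. ■

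**REMARK 5.2** Strong convexity and quadratic growth do not make (a) and (b) equivalent in finite dimensions. Klatte and Kummer (2002, Example BE.4) give a $C^{1,1}$ function $\psi$ on $\mathbb R^2$ whose gradient is metrically regular but not strongly so. For large $\lambda$, the pair $\varphi=\psi+\frac\lambda2|\cdot|^2$ and $g=-\lambda I$ is a counterexample.
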